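# A Sharp Identifiability Threshold for Convolutional Models with Multiple Subunits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a quadratic subunit model, spike-triggered covariance analysis yields a matrix $C=\sum_{i=1}^m K_i^\top\operatorname{diag}(\mathbf w_i)K_i$, from which one hopes to recover $m$ filters and their pooling weights. Uniqueness is known for a single subunit, and has been studied for several orthogonal filters that share one pooling vector. Here we treat $m\ge2$ subunits with separate pooling weights, for one-dimensional convolution with unit stride. For filters of length $d_k$ and pooling vectors of length $d_w$, we prove that generic parameters are determined by $C$, up to order and scale, if and only if $d_w\ge2$ and
$$m(d_k+d_w-1)<d_kd_w+\tbinom{d_k}{2}.$$
The inequality says that the model has fewer free parameters than $C$ has free entries. No orthogonality or sign condition is needed.

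## 1 Introduction

Subunit models describe a sensory neuron as pooling the nonlinear outputs of shifted copies of a few filters. A fitted filter is often read as the receptive field of an upstream cell. That reading is justified only if no other filters explain the responses equally well.

Wu, Park and Pillow [1] reduced the fitting of quadratic subunit models to a convolutional decomposition of the spike-triggered moments. Their main theorem gives uniqueness for one subunit whose filter and weights have no vanishing Fourier coefficient. For several subunits they assume, among other things, orthogonal filters and pooling vectors that are same-sign multiples of one vector. Shahverdi, Marchetti and Kohn [2] later proved uniqueness up to shift and scale for polynomial convolutional networks with one nonzero filter per layer, which removes the Fourier condition. Hendi, Persson and Larfors [3] treat group convolutions, again with one filter per layer. For multiple filters, related recovery results concern non-overlapping patches [4] or the span of the filters [5].

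However, these results do not cover several overlapping subunits with different pooling profiles. The general theory of secant varieties does not settle this case either. The criterion of Massarenti and Mella [6] needs the model with $m+1$ subunits to have the expected dimension and to fit in the ambient space. Parameter counts can also mislead: the related model in which patches do not overlap fails to have the expected dimension for some sizes [7].

We determine exactly for which sizes a generic one-dimensional model is identifiable. The proof uses generating functions of diagonals, as in [8], the contact-locus argument of Chiantini, Ciliberto and Ottaviani [9, 10], and the folded Wronskian criterion [11]. Its induction is in the spirit of the Horace method of Alexander and Hirschowitz. The main new step is to construct real parameters at which the contact locus cannot move the filters, even when $C$ has only one entry to spare.

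## 2 Subunit Model

Write $n=d_k$, $p=d_w$, $\nu=n-1$ and $d=n+p-1$. Subunit $i$ has a filter $\mathbf k_i\in\mathbb R^n$ and pooling weights $\mathbf w_i\in\mathbb R^p$. Let $K_i$ be the $p\times d$ Toeplitz matrix whose rows are the shifts of $\mathbf k_i$. The spike rate for a stimulus $\mathbf x$ is proportional to $\exp(\frac12\mathbf x^\top C_\theta\mathbf x+\mathbf b_\theta^\top\mathbf x)$, where $\theta=(\mathbf w_i,\mathbf k_i)_{i\le m}$ and
$$C_\theta=\sum_{i=1}^mK_i^\top\operatorname{diag}(\mathbf w_i)K_i,\qquad \mathbf b_\theta=\sum_{i=1}^mK_i^\top\mathbf w_i .$$
The matrix $C_\theta$ lies in the space $H_p$ of symmetric $d\times d$ matrices that vanish more than $\nu$ places from the diagonal. This space has dimension $N=np+\binom n2$.

**Polynomial form.** We regard a filter as an element of the space $P$ of polynomials in $x$ of degree at most $\nu$. We regard a pooling vector as an element of the space $W_p$ of polynomials in $t$ of degree less than $p$. With $t=xy$, a matrix $C\in H_p$ corresponds to
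$$\sum_{i,l\geq 0}C_{il}x^iy^l=c_0(t)+\sum_{\ell=1}^{\nu}(x^\ell+y^\ell)c_\ell(t),\qquad \deg c_\ell<d-\ell .$$
We also write $C=\sum_\ell c_\ell(t)\mathbf e_\ell$ and call $c_\ell$ *diagonal* $\ell$. Setting $t=\gamma$ gives a vector $C(\gamma)\in\mathbb C^n$. Define elements of $H_1$ by
$$a_k=k(x)k(y),\qquad \langle k,u\rangle=k(x)u(y)+u(x)k(y).$$
Thus $a_{x^s}=t^s\mathbf e_0$, and $\langle x^s,x^{s+\ell}\rangle=t^s\mathbf e_\ell$ for $\ell\ge1$. With $a_i=a_{k_i}$, the decomposition is $C_\theta=\sum_iw_ia_i$.

## 3 Identifiability

Two parameter sets are *equivalent* if they differ by a permutation of the subunits and by rescalings $(w_i,k_i)\mapsto(s_i^{-2}w_i,s_ik_i)$. A property is *generic* if it holds on a dense Zariski-open set. In particular, it then holds for almost all real parameters. The case $m=1$ is settled by [1, 2], so we take $m\ge2$ throughout.

### 3.1 Identifiability for Multiple Subunits

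**Assumption 1.** *$d_w\ge2$ and $md<N$.*

**Theorem.** *Let $m\ge2$, and consider decompositions with the given sizes $m,d_k,d_w$.*

*(a) Under Assumption 1, for generic $\theta$, every real or complex $\theta'$ with $C_{\theta'}=C_\theta$ is equivalent to $\theta$.*

*(b) If $d_w\ge2$ and $md=N$, then for generic $\theta$ the matrix $C_\theta$ has finitely many inequivalent decompositions. On a nonempty open set of real $\theta$, it has at least two inequivalent real ones.*

*(c) If $d_w=1$ or $md>N$, then for generic real $\theta$ it has a continuum of inequivalent real decompositions.*

For the sizes $d_k=8$ and $d_w=33$ simulated in [1], generic models are therefore identifiable from $C_\theta$ exactly when $m\le7$.

**Corollary.** *Under Assumption 1, the pair $(C_\theta,\mathbf b_\theta)$ determines a generic $\theta$ up to order alone.*

Indeed, $\mathbf b_\theta$ corresponds to $\sum_iw_i(x)k_i(x)$. Assumption 1 forces $m<n$, so these terms are generically independent (take $w_i=1$, $k_i=x^{i-1}$). Rescaling divides term $i$ by $s_i$, so every $s_i$ must be $1$.

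### 3.2 The Differential

Put $r=n-m$ and $j=2m-n-1$, so that $m=r+j+1$ and $\nu=2r+j$. The number of spare entries is
$$\delta=N-md=rp+\tbinom n2-m\nu=r(p-1)-\tfrac{jn}{2}=r(p-1-j)-\tfrac{j(j+1)}2. \tag{1}$$
Since also $\delta=rd-\binom n2$, the condition $\delta\ge0$ forces $r\ge1$.

Let $U$ be the span of the filters, and let $V_i$ be a complement of $k_i$ in $P$. Modulo rescaling, the differential of $\theta\mapsto C_\theta$ is
$$D:W_p^m\oplus\bigoplus_iV_i\to H_p,\qquad D(\omega,u)=\sum_i\omega_ia_i+\sum_iw_i\langle k_i,u_i\rangle .$$
Its image $\Pi=\Pi(\theta)$ does not depend on the complements.

Call a real $\theta$ *certified* if $D$ is injective and no real $u\notin\mathbb Rk_1$ satisfies
$$W_p\langle k_1,u\rangle\subset\Pi\quad\text{and}\quad w_1a_u\in\Pi. \tag{2}$$
Condition (2) is unchanged by scaling $u$ or adding a multiple of $k_1$, so it suffices to test the unit sphere of $V_1$. By compactness, being certified is an open condition.

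The following three propositions are proved in the appendix.

**Proposition 1.** *Let $r\ge1$, $j\ge1$ and $p\ge2$. Then $D$ has maximal rank at a generic point of*
$$\Theta^*=\{\theta:\ k_2(0)=0,\ \deg w_2\le p-2\},$$
*and hence also at a generic $\theta$.*

**Proposition 2.** *Let $j\le0$ and $p=2$. For generic $\theta$, $D$ is injective and $\{u:W_2\langle k_i,u\rangle\subset\Pi\}=U$ for each $i$.*

**Proposition 3.** *If $p\ge3$ and $\delta>0$, a certified point exists.*

### 3.3 Proof of the Theorem

*Part (a).* If $p=2$, then $\delta>0$ and (1) force $j\le0$. So $D$ is generically injective in all cases, by Propositions 2 and 3. The Zariski closure $\Sigma$ of the complex image therefore has dimension $md$.

Modulo rescaling, parameters with nonzero filters form an irreducible variety of dimension $md$. Any proper subvariety of it maps into a proper subvariety of $\Sigma$, as do parameters with a zero filter. Hence, for generic $\theta$, the point $C_\theta$ is smooth on $\Sigma$, and *every* decomposition $\theta'$ of it has injective differential and $w_l'(0)k_l'(0)\ne0$ for all $l$.

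We now use the contact argument of [9, 10]. Fix $l$ and replace $w_l'$ by $(1+s)w_l'$. For small $s$ this does not change $\Pi(\theta')$. So $\Sigma$ has the constant tangent space $\Pi$ along $C_\theta+s\,w_l'a_{k_l'}$.

By the inverse function theorem, this path lifts to a path $\theta(s)$ through $\theta$, with $\Pi(\theta(s))=\Pi$. Let $(\omega_i,u_i)_i$ be its velocity at $0$. Then
$$w_l'a_{k_l'}=\sum_i\omega_ia_i+\sum_iw_i\langle k_i,u_i\rangle. \tag{3}$$
Differentiating the inclusions $W_pa_{k_i(s)}\subset\Pi$ and $w_i(s)\langle k_i(s),v\rangle\in\Pi$ gives
$$W_p\langle k_i,u_i\rangle\subset\Pi,\qquad \omega_i\langle k_i,v\rangle+w_i\langle u_i,v\rangle\in\Pi\quad\text{for all }v\in P. \tag{4}$$

Suppose $p\ge3$. At a certified point, (4) with $i=1$ is a real linear system in $(\omega_1,u_1)$. Taking $v=u_1$ shows that its real solutions satisfy (2). So all its complex solutions have $u_1\in\mathbb Ck_1$.

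This property of $\theta$ is constructible and holds on a nonempty real open set. It therefore holds generically, and by symmetry it holds for every $i$. Now (3) gives $w_l'a_{k_l'}\in\sum_iW_pa_i$. By Lemma 1 (in the appendix), $k_l'$ is proportional to some $k_i$.

Suppose $p=2$. By (4) and Proposition 2, each $u_i$ lies in $U$. Setting $y=0$ in (3) gives $k_l'\in U$. Generically $U\cap xU=0$, as the filters $1,x^2,\dots,x^{2m-2}$ show. So $C_\theta=M_0+tM_1$ for unique $M_0,M_1\in\operatorname{Sym}^2U$.

We finish by the classical simultaneous diagonalization. The form $M_0$ has rank $m$. Both the $k_i$ and the $k_l'$ are eigenbases of $M_1M_0^{-1}$, whose eigenvalues are generically distinct. Again each $k_l'$ is proportional to some $k_i$.

In both cases the $a_i$ are independent over $\mathbb C(t)$, by Lemma 1, and the $w_i$ are nonzero. So each $k_i$ is matched exactly once, and the weights agree after rescaling.

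*Part (b).* Here $\delta=0$, so $j\ge1$ by (1). By Proposition 1, $D$ is generically bijective, which gives finiteness.

The same proposition gives a real $\theta\in\Theta^*$ with $D$ bijective and all filters of degree exactly $\nu$. Replacing $(w_2,k_2)$ by $(tw_2,k_2/x)$ gives an admissible $\theta'$ with the same matrix. The filter $k_2/x$ is proportional to no filter of $\theta$, so no point near $\theta'$ is equivalent to a point near $\theta$. But each real neighborhood of $\theta$ maps onto a neighborhood of $C_\theta$. So every real point sufficiently near $\theta'$ has a second decomposition near $\theta$.

*Part (c).* If $md>N$, then $D$ has a kernel. At a generic real point its rank is locally constant, so the constant rank theorem gives a curve of decompositions transverse to the rescalings.

If $p=1$ and $n\ge2$, the sum $w_1\mathbf k_1\mathbf k_1^\top+w_2\mathbf k_2\mathbf k_2^\top$ is unchanged when the two filters are mixed by the one-dimensional group preserving $\operatorname{diag}(w_1,w_2)$. If $n=1$, then $md>N$ already. $\square$

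## 4 Conclusion

For two or more subunits and at least two pooling positions, a generic one-dimensional model is identifiable from $C$ exactly when it has fewer parameters than $C$ has free entries. The result concerns the exact matrix, and gives neither an error bound nor a fitting algorithm. It also says nothing about special parameters, such as the shared pooling weights of [1].

## 5 Appendix

Throughout, $m\ge2$ and $r\ge1$.

### 5.1 Generic Filters

Let $A(\gamma)$ be the span of $a_1(\gamma),\dots,a_m(\gamma)$, and define
$$R_{i,\gamma}:V_i\to\mathbb C^n/A(\gamma),\qquad u\mapsto\langle k_i,u\rangle(\gamma).$$

**Lemma 1.** *For generic filters, $\dim A(\gamma)=m$ for every $\gamma\in\mathbb C$. Moreover, if $wa_k\in\sum_i\mathbb C[t]a_i$ with $w\ne0$ and $0\ne k\in P$, then $k$ is proportional to some $k_i$.*

*Proof.* At $\gamma=0$ we have $a_i(0)=k_i(0)\mathbf k_i$, and these vectors are generically independent.

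For $\gamma\ne0$, the homogeneous map $k\mapsto a_k(\gamma)$ from $\mathbb C^n$ to itself vanishes only at $0$, since otherwise $k(x)k(\gamma/x)=0$. It is therefore finite. Dependent $m$-tuples in $\mathbb C^n$ have codimension $r+1\ge2$, and so do their preimages. As $\gamma$ varies, these preimages sweep out a set of codimension at least one. This proves the first claim.

For the second, write $a_k=\sum_if_ia_i$ with $f_i\in\mathbb C(t)$. By the first claim the $f_i$ have no finite poles, so they are polynomials. Let $s$ be their largest degree. The $k_i$ are independent and have degree $\nu$, so the coefficient of $y^{s+\nu}$ in $\sum_if_i(xy)k_i(x)k_i(y)$ is nonzero. Hence $s=0$. Finally, $\mathbf k\mathbf k^\top=\sum_if_i\mathbf k_i\mathbf k_i^\top$ has rank one, so exactly one $f_i$ is nonzero. $\square$

**Lemma 2** (folded Wronskian, see [11]). *On a space of polynomials of dimension at most $h$, the map $u\mapsto(u(2^a\gamma))_{0\le a<h}$ is injective for all but finitely many $\gamma$.*

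*Proof.* We may assume the dimension is $h$. Choose a basis $u_b$ with distinct degrees. The leading coefficient in $\gamma$ of $\det[u_b(2^a\gamma)]$ is a nonzero multiple of the Vandermonde determinant of the numbers $2^{\deg u_b}$. $\square$

We use the following configuration twice. For $c\in\mathbb C^n$ put
$$\sigma_z(c)=\sum_{\ell=1}^\nu c_\ell z^{\nu-\ell},\qquad Y^*=\bigcap_{0\le a<r}\ker\sigma_{2^a}.$$
Choose a real basis $\mathbf e_0,v_2,\dots,v_m$ of $Y^*$ with each $v_i$ in the span of $\mathbf e_1,\dots,\mathbf e_\nu$. Reading $\mathbf e_\ell$ as $x^\ell$, take
$$k_1=x^\nu+O(\epsilon^2),\qquad k_i=1+\epsilon v_i+O(\epsilon^2)\quad(i\ge2). \tag{5}$$
Then $a_1=t^\nu\mathbf e_0+O(\epsilon^2)$ and $a_i=\mathbf e_0+\epsilon v_i+O(\epsilon^2)$. Let $V_1$ consist of the polynomials of degree less than $\nu$. For $\gamma\ne0$ and $u\in V_1$,
$$A(\gamma)\to Y^*\ \text{ as }\epsilon\to0,\qquad \sigma_z\big(\langle x^\nu,u\rangle(\gamma)\big)=u(z\gamma). \tag{6}$$

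**Lemma 3.** *Generic filters have the following property. For every $i$ and every subspace $E\subset V_i$, all but finitely many $\gamma$ satisfy $\dim A(\gamma)=m$ and $\operatorname{rank}R_{i,\gamma}|_E=\min(\dim E,r)$. If $m\ge3$, the same holds for filters that are generic subject to $k_2(0)=0$.*

*Proof.* It suffices to treat $i=1$ and $\dim E=r$. For a basis $u_1,\dots,u_r$ of $E$, we need
$$\det[a_1,\dots,a_m,\langle k_1,u_1\rangle,\dots,\langle k_1,u_r\rangle]$$
to be a nonzero polynomial in $t$. The Grassmannian is projective. So, among filters with $\deg k_1=\nu$, those for which some $E$ fails form a Zariski-closed set, and one example outside it suffices.

Take (5) without error terms. By (6), the determinant divided by $\epsilon^{m-1}$ tends to a nonzero constant times $t^\nu\det[u_b(2^at)]$. This limit is nonzero for every $E$, by Lemma 2. By compactness, one small $\epsilon$ works for all $E$.

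For the last claim we need two examples: one in which the tested filter has zero constant term, and one in which another filter does. The example above is of the first kind. If $m\ge3$, we can choose $v_2$ with no $x^\nu$ term and reverse all filters by $k\mapsto x^\nu k(1/x)$. Reversal sends $c_\ell(t)$ to $t^{\nu-\ell}c_\ell(1/t)$, so it preserves the property. This gives an example of the second kind. $\square$

### 5.2 Splitting the Pooling Weights

The definitions of $D$, $\Pi$ and "certified" use only the bilinear product $W_p\times H_1\to H_p$. They make sense for any real bilinear product between spaces of these dimensions. Maximal rank and certification persist under small changes of the product.

Let $p=q+e$ with $q\ge1$, and choose real *nodes* $\gamma_1,\dots,\gamma_e$. The *split product* takes weights in $W_q\oplus\mathbb R^e$ and is given by
$$(\tilde w,\alpha)\cdot a=\big(\tilde wa;\ \alpha_1a(\gamma_1),\dots,\alpha_ea(\gamma_e)\big)\in H_q\oplus(\mathbb R^n)^e .$$
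We call $H_q$ the *base* and the other summands *slots*. In the slot with node $\gamma$, variations of the slot weights contribute exactly $A(\gamma)$ to $\Pi$.

**Lemma 4.** *The split product is a limit of products obtained from the original one by invertible linear changes of $W_p$ and $H_p$.*

*Proof.* By continuity we may assume that the nodes are distinct. Put $\chi=\prod_s(t-\gamma_s)$, and let $I_\alpha$ be the polynomial of degree less than $e$ with $I_\alpha(\gamma_s)=\alpha_s$. Write each weight as $\chi\tilde w+\epsilon I_\alpha$. Describe $C\in H_p$ by its quotient on division by $\chi$, together with the vectors $\epsilon^{-1}C(\gamma_s)$. In these coordinates the product is the split product plus $O(\epsilon)$. $\square$

It therefore suffices to find points of maximal rank, or certified points, for a split product. The change of coordinates sends $\deg\tilde w\le q-2$ to $\deg w\le p-2$, so it also respects $\Theta^*$.

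### 5.3 Two Pooling Positions

Let $p=2$, so that diagonal $\ell$ has degree at most $n-\ell$. A filter $x^s$ with weight $1+\beta_st$ contributes to $D$ the columns
$$t^s\mathbf e_0,\qquad t^{s+1}\mathbf e_0,\qquad (1+\beta_st)\,t^{\min(s,s')}\mathbf e_{|s-s'|}\quad(0\le s'\le\nu,\ s'\ne s). \tag{7}$$

**Lemma 5.** *Take the $h=\lceil n/2\rceil$ even monomials as filters, with distinct $\beta_s$. Call a weight $1+\beta t$ new if $\beta$ differs from $0$ and from all $\beta_s$.*

*(i) The columns of these filters are independent.*

*(ii) Adding the filter $x^\nu$ with a new weight makes $D$ surjective.*

*(iii) If $n$ is odd and all $\beta_s\ne0$, then adding the filter $x$ with a new weight makes $D$ surjective, even if this filter is varied only along even monomials.*

*Proof.* Each column lies on a single diagonal. On an even diagonal $\ell$, the columns come in pairs spanning $t^i,t^{i+1}$, for even $i\le\nu-\ell$. They fill the diagonal if $n$ is odd, and miss only $t^{n-\ell}$ if $n$ is even.

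On an odd diagonal they form a *chain*: there is one column $(1+\beta t)t^i$ for each $0\le i\le\nu-\ell$, where $\beta$ belongs to the even one of $x^i,x^{i+\ell}$. The chain is independent and spans a hyperplane. This proves (i).

A subspace containing a chain and $t^i$ contains all lower powers of $t$. It also contains all higher powers, provided the coefficients $\beta$ met on the way are nonzero.

In (ii), the new filter supplies $t^{n-\ell}$ on each even diagonal. On each odd diagonal it supplies $t^{n-\ell}$ together with the last column of the chain. In (iii), the variation $x^{\ell+1}$ supplies a second column at $i=1$ on odd diagonal $\ell$, and hence both $t$ and $t^2$. In either case every diagonal is filled. $\square$

*Proof of Proposition 2.* Here $m\le h$. Take the filters $1,x^2,\dots,x^{2m-2}$, with distinct nonzero $\beta_s$. Lemma 5(i) gives injectivity.

If $\ell\notin\{0,2,\dots,2m-2\}$, the columns on diagonal $\ell$ have distinct positive degrees, so $\mathbf e_\ell\notin\Pi$. Thus $\{u:W_2\langle k_1,u\rangle\subset\Pi\}$ has dimension at most $m$ at this point, and hence also generically.

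For generic weights this space contains $U$. Indeed, $w_1\langle k_1,k_i\rangle$ and $w_i\langle k_1,k_i\rangle$ both lie in $\Pi$, and $w_1,w_i$ span $W_2$ for $i\ne1$. The other filters follow by symmetry. $\square$

### 5.4 Rank of the Differential

Let $D_{p,f}$ be the restriction of $D$ to $u_{f+1}=\dots=u_m=0$. We call the first $f$ filters *free* and the others *frozen*. Proposition 1 is the case $f=m$ of the next lemma.

**Lemma 6.** *Let $j\ge1$ and $p\ge2$. For each $0\le f\le m$, the map $D_{p,f}$ has maximal rank at a generic point of $\Theta^*$, and hence at a generic $\theta$.*

*Proof.* Here $n\ge4$ and $m\ge h+1\ge3$. We begin with $p=2$. Use even monomial filters with $k_2=x^2$ and distinct $\beta_s$, where $\beta_2=0$. These choices lie in $\Theta^*$.

*Case $f>h$.* The map is surjective by Lemma 5(ii).

*Case $f=\lfloor n/2\rfloor$.* Let the free filters be the even monomials of degree less than $\nu$, and put $\beta_s=0$ for odd $s$. We claim that for each $s<\nu$ with $s\ne2$, some functional on diagonal $\nu-s$ kills the free filters' columns and has kernel spanned by $t^s(1+\beta_st)$ within $t^sW_2$.

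For odd $s$, take the coefficient of $t^{s+1}$. For even $s$, the vector $t^s(1+\beta_st)$ is a column, so we need only that $t^s$ is outside the span of the columns. On an odd diagonal, the chain would otherwise span everything. On an even diagonal, $\beta_s\ne0$ and all other columns have degree less than $s$. This proves the claim.

Form $f-1$ disjoint pairs $(s,s')$ of such indices, with $s$ odd and $s'$ even. For each pair take the frozen filter $k=x^\nu+\epsilon(x^s+x^{s'})$. Then
$$a_k=t^\nu\mathbf e_0+\epsilon\,(t^s\mathbf e_{\nu-s}+t^{s'}\mathbf e_{\nu-s'})+O(\epsilon^2).$$
Apply the functionals of the paired indices to the columns $a_k,ta_k$, and divide by $\epsilon$. The limit is block diagonal. Its $2\times2$ blocks are invertible because $\beta_s\ne\beta_{s'}$.

If $n$ is odd, add the frozen filter $x^\nu$. Its columns are killed by these functionals, and are independent of the free filters' columns by Lemma 5(i). We now have $n-1\ge m$ filters with independent columns. So $D_{2,f}$ is generically injective, and this covers all smaller $f$ as well.

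*Case $n$ odd and $f=h$.* The cokernel of the even monomials has one coordinate for each odd diagonal $\nu-1-s$, where $s=0,2,\dots,\nu-2$. This coordinate kills $t^s(1+\beta_st)$. It does not kill all of $t^sW_2$, by the chain property and $\beta_\nu\ne0$.

Pair these values of $s$, leaving at most one single. Use the frozen filters $x^{\nu-1}+\epsilon(x^s+x^{s'})$, and lastly $x^{\nu-1}+\epsilon x^s$ for the single value. As above, each adds the largest possible rank, until the filters or the cokernel are exhausted.

*Induction from $p$ to $p+1$.* Take a generic real point of $\Theta^*$ in the base $H_p$, and one generic node $\gamma$. If $D_{p,f}$ is injective, as it is for $f=0$, the split differential is injective too.

Otherwise $D_{p,f}$ is surjective, with kernel $\mathcal K$. The projection $\mathcal K\to V_f$ is injective if $D_{p,f-1}$ is injective, and surjective if $D_{p,f-1}$ is surjective. By Lemma 3 and $r\le\nu$, its composition with $R_{f,\gamma}$ has rank $\min(\dim\mathcal K,r)$. Give filter $f$ slot weight $1$, and the others slot weight $0$. The split differential is then injective or surjective, and Lemma 4 completes the step. $\square$

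### 5.5 Certified Points

We prove Proposition 3 in three cases, each time for a split product.

#### Case A: $j\le0$

Use the base $H_2$ at a generic real point, with generic nodes and all slot weights zero. By Proposition 2 the differential is injective. Its image is the direct sum of the base image and the spaces $A(\gamma_s)$.

If $u$ satisfies (2), then $u\in U$ by Proposition 2, and $\langle k_1,u\rangle(\gamma_1)\in A(\gamma_1)$. Since $m-1=r+j\le r$, Lemma 3 shows that $R_{1,\gamma_1}$ is injective on $U\cap V_1$. So $u\in\mathbb Rk_1$.

#### Case B: $j\ge3$, or $j=2$ and $r=1$

In this case $(m-1)\nu-\binom n2=\nu(j-1)/2\ge2r$. Write this number as $rq+\kappa$ with $q\ge2$ and $0\le\kappa<r$. Put $e=p-q-1$. By (1),
$$\nu-r+\kappa=re-\delta, \tag{8}$$
so $e\ge2$. We use the base $H_q$ and nodes $\gamma_0,\dots,\gamma_e$.

*Reduction to one filter.* Take a sequence of generic real filters of the form (5), with $\epsilon\to0$. Give filter 1 base weight $0$ and weight $1$ in every slot. Give the other filters generic base weights. Give filter 2 weight $1$ in slot $0$, and set all remaining slot weights to $0$.

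Apply Lemma 6 with the filters relabeled. With filter 1 frozen, the base differential has a kernel $\mathcal K$ of dimension $\kappa$. With filters 1 and 2 frozen it is injective, so $\mathcal K$ embeds in $V_2$. By Lemma 3, we can fix $\gamma_0\ne0$ so that $R_{2,\gamma_0}$ is injective on this image for every term of the sequence. Put
$$Y_0=A(\gamma_0)+\{\langle k_2,u_2\rangle(\gamma_0):(\omega,u)\in\mathcal K\},\qquad Y_s=A(\gamma_s)\quad(s\ge1).$$
Define $L:V_1\to\bigoplus_s\mathbb R^n/Y_s$ by $Lu=(\langle k_1,u\rangle(\gamma_s))_s$. Let $L_su$ be the vector that agrees with $Lu$ in slot $s$ and is zero elsewhere. Consider the condition

> **(T)** $L$ is injective, and there is no real $u\ne0$ in $V_1$ for which $L_0u,\dots,L_eu$ and $(a_u(\gamma_s))_s$ all lie in $\operatorname{im}L$.

Condition (T) implies that the point is certified. Indeed, a kernel vector of the split differential has its base variables in $\mathcal K$ and satisfies $Lu_1=0$. So $u_1=0$. Slot $0$ then forces the element of $\mathcal K$ to vanish, and Lemma 1 forces the slot-weight variations to vanish. Also, any element of $\Pi$ with zero base component reduces modulo the $Y_s$ to an element of $\operatorname{im}L$. So (T) excludes (2).

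Condition (T) is open in $(k_1,Y_0,\dots,Y_e)$. Pass to a subsequence along which $Y_0$ converges. It now suffices to choose nonzero nodes $\gamma_1,\dots,\gamma_e$ for which (T) holds in the limit.

In the limit, $k_1=x^\nu$ and $Y_s=Y^*$ for $s\ge1$, while $Y_0\supset Y^*$ has dimension $m+\kappa$. By (6), slot $s\ge1$ records the values $u(2^a\gamma_s)$ for $0\le a<r$. By (6) and (8), $\dim\ker L_0=re-\delta\le re-1$.

*The limit for $r=1$.* Here $\kappa=0$ and $e\ge\nu$. With distinct nodes, $L$ evaluates a polynomial of degree less than $\nu$ at $e+1$ points. So $L$ is injective, and no nonzero vector in its image is supported on a single slot. This gives (T).

*The limit for $r\ge2$.* Take $\gamma_1=\gamma$ and $\gamma_s=2^{(s-1)r-1}\gamma$ for $s\ge2$, where $\gamma>0$ is small and generic. Slots $1,\dots,e$ record $u(2^a\gamma)$ for $0\le a\le re-2$. So $L$ is injective, by Lemma 2 applied to $\ker L_0$.

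Put $\rho=2^{r-1}$ and $z=\rho\gamma$. The value $u(z)$ is recorded twice: by $\sigma_\rho$ in slot 1, and by $\sigma_1$ in slot 2. The difference $\lambda$ of these two functionals kills $\operatorname{im}L$.

Suppose that $u=\sum_{i<\nu}u_ix^i$ violates (T), and put $y_i=u_iz^i$. Applying $\lambda$ to $L_1u$ and to $(a_u(\gamma_s))_s$ gives
$$\sum_iy_i=0,\qquad \sum_{i<l}f_l\,y_iy_l=0,\qquad\text{where } f_l=z^{-l}(\rho^{\nu-l}-1)\quad(1\le l<\nu).$$
Set $f_0=0$. For small $\gamma$ we have $f_0<f_1<\dots<f_{\nu-1}$. Let $S_l=\sum_{i<l}y_i$, so that $S_\nu=0$. Summation by parts gives
$$0=-2\sum_{l=1}^{\nu-1}f_lS_l(S_{l+1}-S_l)=\sum_{l=1}^{\nu-1}\Big[f_l(S_{l+1}-S_l)^2+(f_l-f_{l-1})S_l^2\Big].$$
So all $S_l$ vanish and $u=0$. This contradiction proves (T).

#### Case C: $j=1$, or $j=2$ and $r\ge2$

Put $g=j(j+1)/2$ and $e=p-1-j$. Then $m=h+1\ge g+2$, and $er-1\ge g$ by (1).

Use the base $H_2$, with weights $t-\tau_i$ for distinct $\tau_i$. Use the nodes $\gamma_s=2^{-(s-1)r}$ for $1\le s\le e$, at which filter 1 has slot weight $1$. If $j=2$, add the node $0$, at which filter 2 has slot weight $1$. All other slot weights are zero. We call the base, together with the slot at $0$ if present, the *head*.

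Let $\mu(c)=c_1+\dots+c_{\nu-1}$, and define
$$B(k,u)=\mu\big(\langle k,u\rangle(1)\big)=k(1)u(1)-\bar k\cdot\bar u,$$
where $\bar k$ is the coefficient vector of $k$ modulo $x^\nu-1$. The radical of $B$ is spanned by $k_1=1-x^\nu$. Modulo the radical, $B$ has one positive and $\nu-1$ negative directions.

Fix this $k_1$, and take $k_2,\dots,k_m$ on the cone $Z=\{k:B(k,k)=0\}$. The cone contains all monomials. It is irreducible because $\nu\ge3$, and its real points are Zariski dense. In Steps 1–3, "generic" refers to this irreducible family of filters and to the $\tau_i$. We choose $V_i$ to contain $k_l$ for all $l\ne i$.

*Step 1: the head differential generically has a kernel $\mathcal K$ of dimension $g$.*

We have $a_i(0)=k_i(0)\mathbf k_i$ and $\langle k,u\rangle(0)=k(0)\mathbf u+u(0)\mathbf k$. So the slot at $0$, if present, imposes exactly the condition $u_2\in U$. With this restriction, the domain of the base differential has dimension
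$$m(n+1)-(j-1)r=\dim H_2+g.$$
It remains to show that the restricted map is surjective. For monomial filters, one of which is $x^\nu$, this is Lemma 5(ii) if $j=1$ and Lemma 5(iii) if $j=2$. Surjectivity persists when $x^\nu$ is replaced by $x^\nu-\epsilon^\nu$. The substitution $(x,y)\mapsto(\epsilon x,\epsilon y)$, followed by rescaling, then gives a point of our family.

*Step 2: a description of $\mathcal K$.*

Let $G=\{v\in U:xv\in U\}$. Its dimension is at least $2m-(n+1)=j$. Equality holds when $U$ is spanned by the monomials with exponents
$$\{0,1,3,5,\dots,\nu\}\quad(j=1),\qquad \{0,1,3,4,6,\dots,\nu\}\quad(j=2), \tag{9}$$
where the dots advance in steps of two. So equality holds generically.

For $M\in\operatorname{Sym}^2G$, write
$$M=\sum_{i,l}M_{il}k_i(x)k_l(y),\qquad xyM=\sum_{i,l}M'_{il}k_i(x)k_l(y).$$
For $i\ne l$, put $c_{il}=(\tau_lM_{il}-M'_{il})/(\tau_l-\tau_i)$. Then
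$$tM_{il}-M'_{il}=c_{il}(t-\tau_i)+c_{li}(t-\tau_l).$$
Hence $\omega_i=tM_{ii}-M'_{ii}$ and $u_i=\sum_{l\ne i}c_{il}k_l$ define an element of $\mathcal K$. This map from $\operatorname{Sym}^2G$ is injective, so by Step 1 it is an isomorphism. Its component at filter 1 is
$$u_1(M)=\sum_{l\ge2}\big(M_{1l}+\zeta_l\phi_l(M)\big)k_l,\qquad \zeta_l=\frac1{\tau_l-\tau_1},\quad \phi_l(M)=\tau_1M_{1l}-M'_{1l}. \tag{10}$$

We claim that generically any $g$ of the functionals $\phi_2,\dots,\phi_m$ are independent. By irreducibility and symmetry among these filters, it suffices to find one example in which they span the dual of $\operatorname{Sym}^2G$.

Take (9) and $\tau_1\ne0$. Then $G$ is spanned by $1$, or by $1,x^3$, and the sum $G+xG+\mathbb Ck_1$ is direct. Let $k_2,\dots,k_m$ be the monomials in (9) other than $x^\nu$, each plus an arbitrary multiple of $k_1$. These lie on $Z$. The multiples let us prescribe the first dual basis functional $k_1^*$ freely on $G\oplus xG$. Choose it so that $\xi(v)=k_1^*(v)$ and $\xi'(v)=k_1^*(xv)$ span $G^*$, which is possible since $\dim G\le2$.

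Writing $M\xi\in G$ for the contraction of $M$ with $\xi$, we have
$$\sum_{l\ge1}\phi_l(M)k_l=\tau_1M\xi-x\,M\xi'.$$
If $\phi_l(M)=0$ for all $l\ge2$, directness gives $M\xi=M\xi'=0$, so $M=0$. This proves the claim.

*Step 3: generically each $A(\gamma_s)$ has dimension $m$, and $R=(R_{1,\gamma_s})_{s=1}^e$ has rank at least $g$ on $U\cap V_1$.*

Let $E$ consist of the polynomials in the span of $x,\dots,x^{\nu-1}$ that vanish at $2^a$ for $0\le a<r$. It has dimension $m-2$; let $v_3,\dots,v_m$ be a basis. Since $B(1,v_l)=v_l(1)=0$, each $v_l$ is tangent to $Z$ at the smooth point $1$. So we can take $k_2=1$ and $k_l=1+\epsilon v_l+O(\epsilon^2)$ on $Z$.

As $\epsilon\to0$, the limit of $U$ contains $E$. Since $a_1=(1+t^\nu)\mathbf e_0-\mathbf e_\nu$, each $A(\gamma)$ tends to the $m$-dimensional span of $\mathbf e_0$, $\mathbf e_\nu$ and $E$. The quotient by this span has coordinates $c\mapsto\sum_{\ell=1}^{\nu-1}c_\ell2^{a\ell}$, for $0\le a<r$. For $v\in E$, these coordinates of $\langle k_1,v\rangle(\gamma)$ equal
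$$v(2^a)-2^{a\nu}v(2^{-a}\gamma)=-2^{a\nu}v(2^{-a}\gamma).$$
So in the limit $R$ evaluates $v$ at $2^{-i}$ for $0\le i<er$. Exactly one of these points is a common zero of $E$. The rank on $E$ is therefore $\min(er-1,m-2)\ge g$.

*Step 4: choice of weights.*

Fix generic real filters in the family and a generic real $\tau_1$. Since $k_l(1)^2=|\bar k_l|^2>0$, we may normalize $k_l(1)=1$ for $l\ge2$.

Choose $g$ coordinates of $R$ that are independent on the span of $k_2,\dots,k_m$. Composing them with (10) gives a $g\times g$ matrix. By Cauchy–Binet, the degree-$g$ part of its determinant, as a polynomial in $\zeta$, is
$$\sum_{|I|=g}\det R_I\,\det\phi_I\prod_{l\in I}\zeta_l .$$
This is nonzero by Steps 2 and 3. So for generic $\zeta$ the full split differential is injective.

By Step 2 and $m-1>g$, there is a real relation $\sum_{l\ge2}\pi_l\phi_l=0$ with every $\pi_l\ne0$. For real $M\ne0$, the polynomial $\sum_l\pi_l\phi_l(M)k_l$ is nonzero modulo $k_1$ and vanishes at $x=1$. So $B$ is negative on it.

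By (10), $B$ is therefore negative definite on $u_1(\mathcal K)$ when $\zeta$ is a large multiple of $\pi$. The same holds for nearby $\zeta$, and we fix a generic one. There is then a real $v^*$ with
$$B(v^*,v^*)>0,\qquad B(v^*,u_1(\mathcal K))=0 .$$
By the signature of $B$, the form is negative definite on the orthogonal complement of $v^*$, modulo $k_1$.

*Step 5: perturbation.*

Replace $k_1$ by $k_1+\eta v^*$, keeping the $V_i$ fixed. Let $D_\eta$ be the split differential, which is injective for small $\eta$. Regard $\mu$ as a functional on the slot with node $\gamma_1=1$. Then $\mu\circ D_\eta$ is the functional $\eta B(v^*,u_1)+O(\eta^2)$.

The functional $B(v^*,u_1)$ vanishes on $\mathcal K$. So there is a functional $\Lambda$ on the head with $\Lambda\circ D_0=-B(v^*,u_1)$. Then $(\mu+\eta\Lambda)\circ D_\eta=O(\eta^2)$. Since $D_\eta$ has a left inverse that stays bounded as $\eta\to0$, we can correct this to a functional
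$$\lambda_\eta=\mu+\eta\Lambda+O(\eta^2)$$
that kills the image of $D_\eta$.

Suppose that real unit vectors $u_\eta\in V_1$ satisfy (2) along a sequence of nonzero $\eta\to0$. Apply $\lambda_\eta$ to the first condition, using the weight supported on the slot at $1$, and then to the second condition. This gives
$$\eta B(v^*,u_\eta)+O(\eta^2)=0,\qquad \tfrac12B(u_\eta,u_\eta)+O(\eta)=0 .$$
A limit point $u$ is a unit vector in $V_1$ with $B(v^*,u)=B(u,u)=0$. This contradicts the definiteness in Step 4. So the perturbed point is certified for all small $\eta\ne0$.

Cases A–C cover all sizes with $p\ge3$ and $\delta>0$. With Lemma 4, they prove Proposition 3. $\square$
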